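# Deep Q-Learning at the Minimax Rate under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate proved by Fan, Wang, Xie and Yang (2020) for deep Q-learning requires the sampling distribution to cover every policy. We show that covering one policy is enough. Suppose that the Bellman operator maps ReLU networks to compositions of Hölder functions, and that initial states can be sampled. We construct a policy from ensembles of sparse Q-networks that competes with all policies at once, paying for each only according to its own coverage. Against a comparator with a finite second-moment concentration coefficient, the error from $N$ transitions has the order $N^{-\rho}$ of nonparametric regression, with no factor of $\log N$. No policy class, density-ratio class or transition model is needed. The bound also improves the earlier dependence on the concentration coefficient, the number of actions and the horizon. A lower bound shows that it is optimal in the sample size and the coefficient, and also in the horizon when $\rho>1/3$. The guarantee is statistical: the algorithm is not computationally efficient.

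## 1 Introduction

Batch reinforcement learning seeks a good policy from previously collected transitions. On continuous state spaces, action values are commonly represented by deep networks, as in the deep Q-network of Mnih et al. (2015). Fan et al. (2020) gave a statistical theory for this approach by analyzing fitted Q-iteration (FQI) with sparse ReLU networks. Let $H=1/(1-\gamma)$, scale values to $[-1,1]$, and divide $N$ transitions among the iterations. Up to logarithmic factors, their main theorem (Theorem 4.4 there) bounds the loss of the learned policy by

$$
\phi_{\mu,\sigma}\cdot|\mathcal A|\cdot H^{2+\rho}\cdot N^{-\rho},\qquad \rho=1/(2+\theta). \tag{1.1}
$$

Here $\theta$ is the ratio of effective dimension to effective smoothness. The coefficient $\phi_{\mu,\sigma}$ measures how well the sampling distribution $\sigma$ covers the worst sequence of policies.

Such coverage is rarely available. If some action is never tried on a reachable set of states, then $\phi_{\mu,\sigma}=\infty$, even when the data come from an optimal policy. The usual remedy is pessimism, but two difficulties stand between that principle and the rate $N^{-\rho}$.

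First, pessimistic value iteration needs pointwise confidence bounds. The entropy of a compositional class controls only the average error under $\sigma$.

Second, methods that are pessimistic on average evaluate candidate policies uniformly over a policy class, and they pay for its entropy. Greedy policies of approximating networks do not suffice, because a small approximation error can select an action that the data never contain. The standard alternative uses softmax policies built from sums of $\epsilon^{-2}$ networks. Counting these gives entropy of order $\epsilon^{-2-\theta}$ and the slower rate $N^{-1/(4+\theta)}$.

We avoid both difficulties by running the iteration forward in time. Each stage builds one policy for each possible target network, together with a linear lower bound on that policy's value. The policies may be complicated, but they are few. They also suffice for the next stage, because an average of Bellman targets is again a Bellman target.

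We make three contributions. First, we prove an oracle inequality that holds for all comparator policies and has no coverage assumption (Theorem 4.4). Second, we deduce the bound

$$
\big(\phi_\pi^2\cdot|\mathcal A|\cdot H^{\max\{4,\,3+\theta\}}/N\big)^{\rho}, \tag{1.2}
$$

up to a power of $\log H$ when $\theta\ge1$, where $\phi_\pi$ involves the comparator $\pi$ alone (Corollary 4.5). Since $\rho<1/2$, the exponents of the coefficient, of $|\mathcal A|$ and of $H$ are all smaller than in (1.1). Third, we prove a lower bound that matches (1.2) in $N$ and $\phi_\pi$, in $H$ when $\theta<1$, and in $|\mathcal A|$ for suitable compositional classes (Theorem 5.1).

### 1.1 Related Works

The analysis of FQI through concentration coefficients is developed in Munos and Szepesvári (2008) and Chen and Jiang (2019). Results in the spirit of Fan et al. (2020) now cover Besov classes (Nguyen-Tang et al., 2022), dependent data (Halgryn et al., 2026), and continuous actions with adaptive data (Haußmann et al., 2026). The horizon dependence is studied by Xie and Jiang (2020) and Xi and Xie (2026). These works need coverage beyond a single comparator. Under that stronger condition, methods that reuse one batch can have better horizon dependence than ours.

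Our work also belongs to the literature on pessimism. Jin et al. (2021) and Rashidinejad et al. (2021) obtain single-policy guarantees for linear and tabular models. For general value classes, the closest results are Xie et al. (2021), Cheng et al. (2022) and Nguyen-Tang and Arora (2023), whose bounds contain the complexity of a policy class. Uehara and Sun (2022) instead assume a realizable model class, and Zhan et al. (2022) assume a realizable density-ratio class. Liu et al. (2026) show that closure of an arbitrary value class under the Bellman operator does not suffice under single-policy coverage. Thus the richness of the network class matters in our argument. We are not aware of an earlier result that attains the compositional rate under single-policy coverage without such auxiliary classes.

Finally, several of our tools are borrowed.

- Weighted lower bounds on values appear in Jiang and Huang (2020).
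- Forward constructions of policies and of truncated occupancies appear in Misra et al. (2020) and Huang et al. (2023).
- Playing exponential weights against a best response follows Freund and Schapire (1999) and Syed and Schapire (2007). Averaging the iterates follows Cesa-Bianchi et al. (2004).
- Ignoring disagreements below the approximation level, so that distribution shift does not amplify bias, is an idea of Amortila et al. (2024).
- The network approximation and the bump functions in our lower bound follow Schmidt-Hieber (2020).

### 1.2 Notation

All functions are Borel measurable. We write $\sigma(f)=\int f\,d\sigma$, $\|f\|_\sigma^2=\sigma(f^2)$, $\|f\|_{1,\mu}=\mu(|f|)$ and $u_+=\max\{u,0\}$. A function of the state is also regarded as a function of the state-action pair. The constants $C,C_0,c_0$, and those hidden in $\lesssim$, depend only on the class $\mathcal G$ of Definition 2.1. The values of $C$ and $c_0$ may change between lines.

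## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with state space $\mathcal S=[0,1]^d$, a finite action space $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$ and discount factor $\gamma\in[1/2,1)$. Rewards have mean $r(s,a)$ and are scaled so that $|R|\le1-\gamma$. All values then lie in $[-1,1]$. For $V:\mathcal S\to[-1,1]$, define

$$
\mathcal BV=r+\gamma PV,\qquad \mathcal Q=\{\mathcal BV:\|V\|_\infty\le1\}.
$$

The Bellman optimality operator is $Tf=\mathcal B(\max_af(\cdot,a))$, and $Q^*$ is its fixed point.

A decision rule $\psi$ maps states to distributions on $\mathcal A$, and we put $f^\psi(s)=\sum_a\psi(a\mid s)f(s,a)$. A policy is a sequence of decision rules, which may be drawn at random before the episode starts. Let $X_m=(S_m,A_m)$, where $S_0$ has a law $\nu$ from which the learner can sample. Under a policy $\pi$, let $\mu_m^\pi$ be the law of $X_m$, and let

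$$
J(\pi)=\mathbb E^\pi\sum_{m\ge0}\gamma^mr(X_m).
$$

We treat two conventions together. In each, $\pi^*$ denotes a maximizer of $J$.

- **Prescribed start.** All policies use a given rule at time $0$, so $X_0$ has a fixed law $\mu$. Then $J(\pi^*)-J(\pi)=\|Q^*-Q^\pi\|_{1,\mu}$, which is the loss of Fan et al. (2020).
- **Free start.** The policy also chooses $A_0$. If $\nu=\mu P$, the same loss equals $\gamma[J(\pi^*)-J(\pi)]$.

The data are independent transitions $(X,R,S')$ with $X\sim\sigma$. The distribution $\sigma$ is unknown.

### 2.2 Deep Neural Network

A ReLU network alternates affine maps with the coordinatewise map $u\mapsto u_+$. All its parameters are taken in $[-1,1]$.

For $\beta>0$, let $k$ be the largest integer strictly below $\beta$. The $\beta$-Hölder norm of a function adds the supremum norms of its partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$.

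**Definition 2.1 (Compositional Class).** The class $\mathcal G$ consists of the functions $h_q\circ\cdots\circ h_1$, where $p_1=d$, $h_j:[0,1]^{p_j}\to[0,1]^{p_{j+1}}$ for $j<q$, and $h_q:[0,1]^{p_q}\to\mathbb R$. Each component of $h_j$ depends on at most $t_j\le p_j$ variables and has $\beta_j$-Hölder norm at most $B$. Put

$$
b_j=\prod_{l>j}\min\{\beta_l,1\},\qquad \theta=\max_j\frac{t_j}{\beta_jb_j},\qquad \rho=\frac1{2+\theta}.
$$

In the notation of Fan et al. (2020), $\rho=(1-\alpha^*)/2$.

**Lemma 2.2 (Network Dictionaries).** For every $\epsilon\in(0,1]$ there is a finite set $\mathcal N(\epsilon)$ of ReLU networks $\mathcal S\to[-1,1]$ with the following properties.

- Each network has depth at most $C_0\log(2/\epsilon)$ and at most $C_0\epsilon^{-\theta}\log(2/\epsilon)$ nonzero parameters.
- We have $\log|\mathcal N(\epsilon)|\le C_0\epsilon^{-\theta}$ and $\mathcal N(1)=\{0\}$.
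- Every $h\in\mathcal G$ with $\|h\|_\infty\le1$ is uniformly within $\epsilon$ of a member of $\mathcal N(\epsilon)$.

The proof is in §A.1. Let $\mathcal D(\epsilon)$ be the set of Q-networks $f$ with $f(\cdot,a)\in\mathcal N(\epsilon)$ for every $a$. Then $\log|\mathcal D(\epsilon)|\le C_0|\mathcal A|\epsilon^{-\theta}$.

## 3 Understanding Forward Q-Iteration

FQI gives no protection against unobserved actions, since its objective does not depend on the values assigned to them. We therefore maintain lower bounds on values in place of point estimates.

For a policy $\pi$ and a terminal payoff $f$, define the rescaled return

$$
G_m(\pi,f)=\gamma^{-m}\,\mathbb E^\pi\sum_{l<m}\gamma^lr(X_l)+\mu_m^\pi(f).
$$

Let $\pi\oplus\psi$ follow $\pi$ before time $m$ and use $\psi$ at time $m$. For $m\ge1$, conditioning on $X_{m-1}$ gives

$$
G_m(\pi\oplus\psi,f)=\gamma^{-1}G_{m-1}(\pi,\mathcal Bf^\psi),\qquad G_m(\pi,V)=\gamma^{-1}G_{m-1}(\pi,\mathcal BV). \tag{3.1}
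$$

**Definition 3.1 (Certificate).** A stage-$m$ certificate $e$ consists of a policy $\pi_e$ for times $0,\dots,m$, a number $c_e$, and a bounded function $w_e\ge0$ on $\mathcal S\times\mathcal A$. It is *valid* if

$$
c_e+\sigma(w_eQ)\le G_m(\pi_e,Q)\qquad\text{for all }Q\in\mathcal Q.
$$

For $Q=\mathcal BV$, a single fresh transition estimates the left-hand side without bias, however complicated $w_e$ and $V$ are.

Stage $m$ builds one certificate for each resolution $\epsilon$ and each target network $g\in\mathcal D(\epsilon)$. It does so through a game. One player searches for an unfavorable ensemble of Q-networks. The other selects a certificate from the previous stage, called a parent, and extends its policy greedily. The new weight is placed where the ensemble falls below $g$.

We now fix the parameters. Let $\delta\in(0,1)$ and $M_m=|\mathcal A|+\log((m+1)/\delta)$. Stage $m=0,\dots,K$ uses a fresh batch $(X_i,R_i,S_i')_{i\le n_m}$, where

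$$
n_m\ge M_m,\qquad n_{m-1}/16\le n_m\le n_{m-1}. \tag{3.2}
$$

Put $\tau_m=M_m/n_m$, so that $\tau_m\le1$ and $\tau_{m-1}\le\tau_m\le32\tau_{m-1}$. The resolutions of stage $m$ are the numbers $\epsilon\in\{1,4^{-1},4^{-2},\dots\}$ with $\epsilon\ge\tau_m^\rho$. For each of them, set

$$
\eta=\frac{\tau_m}{25\,\epsilon^{1+\theta}},\qquad
\Lambda=2C_0|\mathcal A|(4/\epsilon)^\theta+\log\frac{20(m+1)^2}{\epsilon\delta},\qquad
D=1100\cdot4^{1+\theta}. \tag{3.3}
$$

For $m\ge1$, the parent set $E$ consists of all stage-$(m-1)$ certificates with resolution $\epsilon/4$, $\epsilon$ or $4\epsilon$. It is nonempty because $\tau_{m-1}\le\tau_m$. A parent is scored by

$$
Y_i(e,V)=\gamma^{-1}w_e(X_i)\,[R_i+\gamma V(S_i')].
$$

For $m=0$ there is a single parent, with the empty policy, $c_e=0$ and $w_e\equiv1$. Its score is $Y_i(e,V)=V(S_i^0)$, where the $S_i^0\sim\nu$ are independent draws.

**Algorithm 1 (Forward Q-Iteration).** For $m=0,\dots,K$, for each resolution $\epsilon$ of stage $m$, and for each $g\in\mathcal D(\epsilon)$, perform the following run on batch $m$. Write $n=n_m$.

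1. For $i=1,\dots,n$:

   (a) Form the distributions on $\mathcal D(\epsilon)$ and on $E$ given by
   $$
   \alpha_i(f)\propto\exp\Big(-\eta\sum_{l<i}\ell_l(f)\Big),\qquad
   \lambda_i(e)\propto\exp\Big(\eta\, i\,c_e/\gamma+\eta\sum_{l<i}k_l(e)\Big).
   $$

   (b) Let $f_i=\sum_f\alpha_i(f)f$, and let $\psi_i$ be greedy for $f_i$. If $m=0$ and the start is prescribed, let $\psi_i$ be the prescribed rule instead. Put
   $$
   V_i=f_i^{\psi_i},\qquad u_i=\frac{(g-f_i-2\epsilon)_+}{4D\eta}.
   $$

   (c) Read observation $i$ and define
   $$
   \begin{aligned}
   \ell_i(f)&=\sum_e\lambda_i(e)Y_i(e,f^{\psi_i})-u_i(X_i)[f(X_i)+\epsilon],\\
   k_i(e)&=Y_i(e,V_i)-25\eta\,w_e(X_i)^2,\\
   \Xi_i&=\sum_e\lambda_i(e)w_e(X_i)^2+u_i(X_i)^2.
   \end{aligned}
   $$

2. Store a certificate. Its policy draws $i$ uniformly, draws $e\sim\lambda_i$, and follows $\pi_e\oplus\psi_i$. Its weight is $w=n^{-1}\sum_iu_i$, and its constant is
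   $$
   c=\frac1n\sum_{i=1}^n\Big[\sum_e\lambda_i(e)\frac{c_e}\gamma+\ell_i(f_i)-16\eta\,\Xi_i\Big]-\epsilon-\frac{2\Lambda}{\eta n}. \tag{3.4}
   $$

**Output:** the policy $\widehat\pi$ of the unique stage-$K$ certificate with resolution $1$, continued arbitrarily after time $K$.

## 4 Theoretical Results

We make one structural assumption on the MDP.

**Assumption 4.1 (Completeness).** If $f(\cdot,a)$ is a ReLU network bounded by one for every $a$, then $(Tf)(\cdot,a)\in\mathcal G$ for every $a$.

This is Assumption 4.2 of Fan et al. (2020), imposed at every network size. Their networks grow without bound with the sample size, so a fixed MDP that meets their assumption at all large sample sizes meets ours. At a single sample size, ours is the stronger requirement. Their sufficient condition, a Hölder smooth reward and transition density, implies it.

**Proposition 4.2.** Under Assumption 4.1, $Q(\cdot,a)\in\mathcal G$ for all $Q\in\mathcal Q$ and $a\in\mathcal A$. In particular, every $Q\in\mathcal Q$ is uniformly within $\epsilon$ of a member of $\mathcal D(\epsilon)$.

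The proof is in §A.2. Next we quantify the coverage of one policy.

**Definition 4.3 (Coverage of a Single Policy).** Let $\kappa_\pi(m)=\|d\mu_m^\pi/d\sigma\|_\sigma$, with the value $\infty$ if the density does not exist. Define

$$
\phi_\pi=(1-\gamma)^2\sum_{m\ge0}(m+1)\gamma^m\kappa_\pi(m),\qquad
\Delta_m(\pi)=\inf_w\Big\{1-\sigma(w)+[\tau_m\,\sigma(w^2)]^\rho\Big\}.
$$

The infimum runs over all $w\ge0$ for which the measure $w\,d\sigma$ is at most $\mu_m^\pi$.

Thus $\Delta_m(\pi)$ may discard part of $\mu_m^\pi$ at a cost equal to the discarded mass. We have

$$
\tau_m^\rho\le\Delta_m(\pi)\le\min\big\{1,[\tau_m\kappa_\pi(m)^2]^\rho\big\}. \tag{4.1}
$$

For the upper bound, take $w=0$ or the full density. For the lower bound, put $x=\sigma(w)\in[0,1]$, and use $\sigma(w^2)\ge x^2$ and $1-x+\tau_m^\rho x^{2\rho}\ge\tau_m^\rho$.

The coefficient $\phi_{\mu,\sigma}$ in (1.1) is obtained from $\phi_\pi$, for the free start $\nu=\mu P$, by replacing each $\kappa_\pi(m)$ with its supremum over all policies. For that start, therefore, $\phi_\pi\le\phi_{\mu,\sigma}$. For the prescribed start, $\phi_\pi\le2\phi_{\mu,\sigma}+H^{-2}\|d\mu/d\sigma\|_\sigma$.

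Our main result is the following.

**Theorem 4.4.** Under Assumption 4.1, run Algorithm 1 with batch sizes satisfying (3.2). With probability at least $1-\delta$, simultaneously for all policies $\pi$,

$$
J(\pi)-J(\widehat\pi)\le C\sum_{m=0}^{K-1}\gamma^m\Delta_m(\pi)+C\gamma^K. \tag{4.2}
$$

The first term is a statistical error, and the second is an algorithmic error that decays geometrically. The algorithm is given no information about coverage. Dividing a fixed budget among the stages gives an explicit rate.

**Corollary 4.5.** Under Assumption 4.1, there is a choice of $K$ and of batch sizes with total at most $N$ such that, with probability at least $1-\delta$, for all policies $\pi$,

$$
J(\pi)-J(\widehat\pi)\le C\left[\frac{\phi_\pi^2\,\big(|\mathcal A|+\log(1/\delta)\big)\,\Gamma}{N}\right]^{\rho},\qquad
\Gamma=\begin{cases}H^4,&\theta<1,\\ H^{3+\theta}\log^3(eH),&\theta\ge1.\end{cases} \tag{4.3}
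$$

The choice depends only on $N,\gamma,\theta,|\mathcal A|$ and $\delta$. If $N$ is too small to run stage $0$ under this choice, every policy satisfies the bound.

The proof is in §A.4. Taking $\pi=\pi^*$ bounds $\|Q^*-Q^{\widehat\pi}\|_{1,\mu}$.

As an example, take a free start and let $\sigma$ be the discounted occupancy of a deterministic optimal policy. Then $\phi_{\mu,\sigma}=\infty$, so (1.1) gives no information. In contrast, $\kappa_{\pi^*}(m)^2\le H\gamma^{-m}$, and hence $\phi_{\pi^*}\le4\sqrt H$.

Theorem 4.4 also applies when second moments are infinite. Truncating the density shows that $\Delta_m(\pi)\to0$ as $\tau_m\to0$ whenever $\mu_m^\pi\ll\sigma$. If the density has a finite $p$-th moment under $\sigma$, with $1<p\le2$, truncation gives $\Delta_m(\pi)=O\big(\tau_m^{1/(\theta+p/(p-1))}\big)$.

These gains have costs relative to FQI. Algorithm 1 needs initial-state samples and returns a randomized nonstationary policy. It also enumerates its dictionaries, which is more demanding than the global least-squares minimization assumed by Fan et al. (2020).

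*Proof Sketch of Theorem 4.4.* The regret bound of the first player shows that every certificate is valid. The regret bound of the second compares each run with the best fixed parent, evaluated at the average target $n^{-1}\sum_i\mathcal BV_i$. This average belongs to $\mathcal Q$, so the previous stage already contains a good certificate for it. Each greedy rule is fixed before the observation that evaluates it. Hence the union bounds range only over dictionaries, and never over a class of policies. The details are in §6.

## 5 Minimax Lower Bound

The next theorem shows that (4.3) is sharp even when all policies are covered. Let $j^*$ attain the maximum that defines $\theta$.

**Theorem 5.1.** Suppose that $t_{j^*}\le\min_{j\le j^*}p_j$, and that $B$ exceeds a constant determined by the other parameters of $\mathcal G$. Let $\gamma\in[1/2,1)$, $\phi^2\ge16|\mathcal A|$ and $N\ge1$. There are distributions $\mu,\sigma$ and a finite family of MDPs with the following properties.

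(a) All members satisfy Assumption 4.1 and share the same $\mu P$. In each, $\phi_{\mu,\sigma}\le\phi$, and $\phi_\pi\le\phi$ for every $\pi$ under both conventions. For any learner that uses $N$ transitions and knows $\mu$, $\mu P$ and $\sigma$, some member gives

$$
\|Q^*-Q^{\widehat\pi}\|_{1,\mu}\ge c_0\min\big\{1,(\phi^2H^4/N)^\rho\big\}
$$

with probability at least $1/7$.

(b) Suppose also that $j^*<q$, $\beta_{j^*+1}\le1$, $t_{j^*+1}\ge2$ and $t_{j^*}<\min_{j\le j^*}p_j$. For all sufficiently large $N$, part (a) holds with the lower bound $c_0(\phi^2|\mathcal A|H^4/N)^\rho$.

The proof is in Appendix B. At fixed confidence, and for fixed $\gamma$ and $|\mathcal A|$, the minimax error is therefore of order $\min\{1,(\phi^2/N)^\rho\}$ whether one policy or every policy is covered. When $\theta<1$, the bounds also match in $H$. For the classes in (b), they then match in all four parameters.

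## 6 Proof of the Main Theorem

We use two standard inequalities, proved in §A.3.

**Lemma 6.1 (Exponential Weights).** Let $E$ be finite, let $a:E\to\mathbb R$, and let $z_1,\dots,z_n:E\to[-1,1]$. If $\lambda_i(e)\propto\exp\big(i\,a(e)+\sum_{l<i}z_l(e)\big)$, then

$$
\max_e\sum_i[a(e)+z_i(e)]\le\sum_i\sum_e\lambda_i(e)[a(e)+z_i(e)+z_i(e)^2]+\log|E|.
$$

**Lemma 6.2 (Martingale Bounds).** Let $Z_1,\dots,Z_n$ be adapted, with $|Z_i|\le1/2$. Let $\mathbb E_i$ denote conditional expectation given the past before step $i$. Each of the following holds with probability at least $1-e^{-\Lambda}$:

$$
\text{(a)}\ \ \sum_i\mathbb E_iZ_i\ge\sum_i(Z_i-Z_i^2)-\Lambda,\qquad\qquad
\text{(b)}\ \ \sum_iZ_i\le\sum_i\mathbb E_i(Z_i+Z_i^2)+\Lambda.
$$

*Proof of Theorem 4.4.* The proof has four steps.

**Step (i): A common event for all runs.** Consider a run $(m,\epsilon,g)$. Let $\eta'$ be the step size of any of its parents when $m\ge1$. From (3.3), $\tau_m\le\epsilon^{2+\theta}$ and $\tau_m\le32\tau_{m-1}$, we obtain

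$$
\eta\le\epsilon/25,\qquad 34\eta\le D\eta',\qquad \Lambda/(\eta n)\le C\epsilon. \tag{6.1}
$$

By construction $u_i\le1/(2D\eta)$, and $w_e\le1/(2D\eta')$ when $m\ge1$. Hence $\eta u_i\le1/25$ and $\eta w_e\le1/25$ at every stage. Also $|Y_i(e,V)|\le2w_e(X_i)$ whenever $\|V\|_\infty\le1$. Define

$$
U_i=u_i(X_i)[f_i(X_i)+\epsilon]+16\eta\,u_i(X_i)^2.
$$

These bounds give

$$
\ell_i(f)^2\le8\,\Xi_i,\qquad |k_i(e)|\le3w_e(X_i),\qquad |U_i|\le3u_i(X_i). \tag{6.2}
$$

In particular, $\eta\ell_i(f)$, $\eta k_i(e)$ and $\eta U_i$ all lie in $[-1/2,1/2]$.

Let $\mathbb E_i$ condition on the earlier batches and on the first $i-1$ observations of the current batch. The parents, and the objects $\alpha_i,\lambda_i,\psi_i,V_i,u_i$, are determined by this information. Put $\Phi(e,V)=c_e/\gamma+\mathbb E_iY_i(e,V)$. Explicitly,

$$
\Phi(e,V)=\gamma^{-1}[c_e+\sigma(w_e\,\mathcal BV)]\quad(m\ge1),\qquad \Phi(e,V)=\nu(V)\quad(m=0). \tag{6.3}
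$$

This quantity is affine in $V$ and does not depend on $i$. Let $\bar V=n^{-1}\sum_iV_i$.

Apply Lemma 6.2(a) to $\eta\ell_i(f)$, and Lemma 6.2(b) to $-\eta k_i(e)$ and to $\eta U_i$. Together with (6.2), this gives, for $f\in\mathcal D(\epsilon)$ and $e\in E$,

$$
\frac1n\sum_i\mathbb E_i\ell_i(f)\ge\frac1n\sum_i[\ell_i(f)-8\eta\,\Xi_i]-\frac\Lambda{\eta n}, \tag{6.4}
$$

$$
\frac{c_e}\gamma+\frac1n\sum_ik_i(e)\ge\Phi(e,\bar V)-34\eta\,\sigma(w_e^2)-\frac\Lambda{\eta n}, \tag{6.5}
$$

$$
\frac1n\sum_iU_i\le\frac1n\sum_i\sigma\big(u_i(f_i+\epsilon)+25\eta u_i^2\big)+\frac\Lambda{\eta n}. \tag{6.6}
$$

Let $L_\epsilon=\exp(C_0|\mathcal A|(4/\epsilon)^\theta)$, so that $|\mathcal D(\epsilon)|\le L_\epsilon$ and $|E|\le3L_\epsilon$. For each pair $(m,\epsilon)$ there are at most $5L_\epsilon^2$ such inequalities, counting all targets $g$. Their total failure probability is at most $\epsilon\delta/[4(m+1)^2]$. The sum of this over $m$ and $\epsilon$ is less than $\delta$.

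We work on the event that all these inequalities hold. The rest of the argument is deterministic. Note also that $\Lambda$ exceeds both $\log|\mathcal D(\epsilon)|$ and $\log|E|$.

**Step (ii): Every certificate is valid.** We use induction on $m$. Fix a run with output $(\pi',c,w)$. For every parent $e$ and every $f$ bounded by one,

$$
\Phi(e,f^{\psi_i})\le G_m(\pi_e\oplus\psi_i,f). \tag{6.7}
$$

For $m=0$ this is an equality. For $m\ge1$ it follows from (3.1) and the validity of $e$, applied to $\mathcal Bf^{\psi_i}\in\mathcal Q$.

Apply Lemma 6.1 on $\mathcal D(\epsilon)$ with $a=0$ and $z_i=-\eta\ell_i$. Since $\ell_i$ is affine, every $f\in\mathcal D(\epsilon)$ satisfies

$$
\sum_i\ell_i(f)\ge\sum_i[\ell_i(f_i)-8\eta\,\Xi_i]-\Lambda/\eta.
$$

Combining this with (6.4), (3.4) and (6.7) yields

$$
c+\epsilon\le\frac1n\sum_i\sum_e\lambda_i(e)\Phi(e,f^{\psi_i})-\sigma\big(w(f+\epsilon)\big)\le G_m(\pi',f)-\sigma\big(w(f+\epsilon)\big).
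$$

Given $Q\in\mathcal Q$, use Proposition 4.2 to choose $f$ with $\|f-Q\|_\infty\le\epsilon$. Because $w\ge0$, the right-hand side is at most $G_m(\pi',Q)+\epsilon-\sigma(wQ)$. Hence the certificate is valid.

**Step (iii): Some certificate is nearly tight.** Fix a policy $\pi$. Let $\epsilon_0,\dots,\epsilon_K$ be powers of $1/4$ satisfying

$$
\Delta_m(\pi)\le\epsilon_m\le1,\qquad \epsilon_m/\epsilon_{m-1}\in\{1/4,1,4\}. \tag{6.8}
$$

By (4.1), $\epsilon_m$ is a resolution of stage $m$. Let $\eta_m$ be its step size. We claim that for every $Q\in\mathcal Q$, some stage-$m$ certificate of resolution $\epsilon_m$ satisfies

$$
c+\sigma(wQ)-D\eta_m\sigma(w^2)\ge G_m(\pi,Q)-\mathcal E_m,\qquad \mathcal E_m=C\sum_{l\le m}\gamma^{l-m}\epsilon_l. \tag{6.9}
$$

The quadratic term will pay for the variance incurred when this certificate serves as a parent.

We again use induction, with $\mathcal E_{-1}=0$. Write $\epsilon=\epsilon_m$ and $\eta=\eta_m$. Consider a run whose target satisfies $\|g-Q\|_\infty\le\epsilon$. Its constant (3.4) equals

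$$
c=I-\frac1n\sum_iU_i-\epsilon-\frac{2\Lambda}{\eta n},\qquad
I=\frac1n\sum_i\sum_e\lambda_i(e)\Big[\frac{c_e}\gamma+Y_i(e,V_i)-16\eta\,w_e(X_i)^2\Big]. \tag{6.10}
$$

We first bound $I$. By (6.2),

$$
k_i(e)+\eta k_i(e)^2\le Y_i(e,V_i)-16\eta\,w_e(X_i)^2.
$$

Apply Lemma 6.1 with $a(e)=\eta c_e/\gamma$ and $z_i=\eta k_i$, and then use (6.5). For every parent $e$,

$$
I\ge\Phi(e,\bar V)-34\eta\,\sigma(w_e^2)-2\Lambda/(\eta n).
$$

Suppose $m\ge1$. The function $\mathcal B\bar V$ belongs to $\mathcal Q$. The induction hypothesis holds for all members of $\mathcal Q$ at once, so it applies to this data-dependent function. It supplies a certificate $e$, which is a parent by (6.8). Using (6.1), (6.3) and (3.1), we find

$$
\Phi(e,\bar V)-34\eta\,\sigma(w_e^2)\ge\gamma^{-1}\big[c_e+\sigma(w_e\mathcal B\bar V)-D\eta_{m-1}\sigma(w_e^2)\big]\ge G_m(\pi,\bar V)-\mathcal E_{m-1}/\gamma.
$$

For $m=0$, the left-hand side equals $G_0(\pi,\bar V)-34\eta$. In both cases, (6.1) gives

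$$
I\ge G_m(\pi,\bar V)-\mathcal E_{m-1}/\gamma-C\epsilon. \tag{6.11}
$$

We next bound the terms involving the new weight. Put $\xi_i=(g-f_i-2\epsilon)_+\in[0,2]$. Jensen's inequality gives $w^2\le n^{-1}\sum_iu_i^2$. Using this with (6.6), $Q\ge g-\epsilon$ and $25+D\le2D$, we obtain

$$
\sigma(wQ)-D\eta\,\sigma(w^2)-\frac1n\sum_iU_i\ge\frac1n\sum_i\sigma(u_i\xi_i-2D\eta u_i^2)-\frac\Lambda{\eta n}. \tag{6.12}
$$

Since $\Delta_m(\pi)\le\epsilon$, there is $w^*\ge0$ such that

$$
w^*d\sigma\le\mu_m^\pi,\qquad 1-\sigma(w^*)\le2\epsilon,\qquad \tau_m\|w^*\|_\sigma^2\le(2\epsilon)^{2+\theta}.
$$

The last inequality implies $\eta\|w^*\|_\sigma^2\le C\epsilon$. At each point, $u_i$ maximizes $u\mapsto u\xi_i-2D\eta u^2$. Therefore

$$
\sigma(u_i\xi_i-2D\eta u_i^2)\ge\sigma(w^*\xi_i)-C\epsilon\ge\mu_m^\pi(\xi_i)-C\epsilon\ge\mu_m^\pi(Q-V_i)-C\epsilon. \tag{6.13}
$$

The second inequality holds because $\mu_m^\pi-w^*d\sigma$ is a nonnegative measure of mass at most $2\epsilon$. The third uses $\xi_i\ge Q-f_i-3\epsilon$ and $\mu_m^\pi(f_i)\le\mu_m^\pi(V_i)$. The latter holds by greediness, and it is an equality at a prescribed start.

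Average (6.13) over $i$ and combine it with (6.10)–(6.12). Since $G_m(\pi,\bar V)+\mu_m^\pi(Q-\bar V)=G_m(\pi,Q)$, the left-hand side of (6.9) is at least

$$
G_m(\pi,Q)-\mathcal E_{m-1}/\gamma-C\epsilon_m.
$$

The constant here depends neither on $m$ nor on $\mathcal E_{m-1}$. Using it in the definition of $\mathcal E_m$ proves (6.9).

**Step (iv): Choice of resolutions.** For $l<K$, let $a_l$ be $\Delta_l(\pi)$ rounded up to a power of $1/4$, and let $a_K=1$. Define

$$
\epsilon_m=\max_{l\le K}4^{-|l-m|}a_l.
$$

This sequence satisfies (6.8), and $\epsilon_K=1$. Since $\gamma\ge1/2$, we have $\sum_m\gamma^m4^{-|l-m|}\le\frac73\gamma^l$. Consequently,

$$
\gamma^K\mathcal E_K=C\sum_{m\le K}\gamma^m\epsilon_m\lesssim\sum_{l<K}\gamma^l\Delta_l(\pi)+\gamma^K.
$$

Fix any $Q\in\mathcal Q$. There is only one stage-$K$ certificate of resolution $1$, and its policy is $\widehat\pi$. Its validity and (6.9) give

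$$
G_K(\widehat\pi,Q)\ge G_K(\pi,Q)-\mathcal E_K.
$$

Every policy $\pi'$ satisfies $|J(\pi')-\gamma^KG_K(\pi',Q)|\le2\gamma^K$. Hence $J(\pi)-J(\widehat\pi)\le\gamma^K\mathcal E_K+4\gamma^K$, which is (4.2). The event in Step (i) does not depend on $\pi$, so the bound holds for all policies simultaneously. ∎

## 7 Conclusion

Under compositional Bellman completeness, coverage of one policy yields the same minimax rate in the sample size as coverage of every policy. The proof carries linear lower bounds forward in time and uses the convexity of the set of Bellman targets. Three questions remain open here: the optimal horizon dependence for $\theta\ge1$, whether a stationary output policy attains the same bound, and whether an efficient method can replace the enumeration of networks.

## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 2.2

We use two published facts about the $\beta$-Hölder ball of radius $B$ on $[0,1]^t$. They hold for $\zeta\in(0,1]$, with constants depending on $\beta,t,B$.

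- The ball contains a uniform $\zeta$-net whose log-cardinality is $O(\zeta^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1959).
- Each member is uniformly within $\zeta$ of a ReLU network with depth $O(\log(2/\zeta))$ and $O(\zeta^{-t/\beta}\log(2/\zeta))$ nonzero parameters in $[-1,1]$. This is Theorem 5 of Schmidt-Hieber (2020), with its parameters $N$ and $m$ of order $\zeta^{-t/\beta}$ and $\log(2/\zeta)$.

For layer $j$, take $\zeta_j=(c_0\epsilon)^{1/b_j}$ and replace each point of a $\zeta_j$-net by such a network. Form all compositions, over all choices of active variables. Clip intermediate outputs to $[0,1]$ and the final output to $[-1,1]$, which requires a bounded number of extra units. Since $\zeta_j^{-t_j/\beta_j}\lesssim\epsilon^{-\theta}$, the size and cardinality bounds hold.

Given $h\in\mathcal G$, approximate each of its components within $2\zeta_j$. The error $\varepsilon_j$ after $j$ layers, before the final clipping, satisfies

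$$
\varepsilon_j\le C\varepsilon_{j-1}^{\min\{\beta_j,1\}}+2\zeta_j,\qquad\varepsilon_0=0.
$$

Subadditivity of concave powers gives $\varepsilon_q\le C\sum_j\zeta_j^{b_j}\le\epsilon$ for small $c_0$. The final clipping does not increase the error when $\|h\|_\infty\le1$. For $\epsilon=1$, the zero network suffices. ∎

### A.2 Proof of Proposition 4.2

Hölder balls are compact in the uniform norm, composition is continuous, and there are finitely many choices of active variables. Thus $\mathcal G$ is compact.

Let $\mathcal V$ be the set of $V:\mathcal S\to[-1,1]$ for which $(\mathcal BV)(\cdot,a)\in\mathcal G$ for all $a$. Taking $f(s,a)=V(s)$ in Assumption 4.1 shows that $\mathcal V$ contains every network bounded by one.

Suppose $V_k\in\mathcal V$ converges pointwise to $V$. Dominated convergence gives $\mathcal BV_k\to\mathcal BV$ pointwise, and compactness of $\mathcal G$ then gives $V\in\mathcal V$. Clipped networks approximate every continuous function $\mathcal S\to[-1,1]$ uniformly. Hence $\mathcal V$ contains all such continuous functions and is closed under pointwise limits. It therefore contains every Borel function $\mathcal S\to[-1,1]$.

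The second claim follows from Lemma 2.2, since $\|\mathcal BV\|_\infty\le1$. ∎

### A.3 Proofs of Lemmas 6.1 and 6.2

For Lemma 6.1, let $W_i=\sum_e\exp\big(i\,a(e)+\sum_{l\le i}z_l(e)\big)$. Jensen's inequality and the bound $\exp(z)\le1+z+z^2$ on $[-1,1]$ give

$$
\frac{W_i}{W_{i-1}}=\frac{\lambda_i(\exp(z_i))}{\lambda_i(\exp(-a))}\le\exp\big(\lambda_i(a+z_i+z_i^2)\big).
$$

Multiply over $i$, use $W_0=|E|$, and bound $W_n$ below by its largest term.

For Lemma 6.2, the inequalities $\exp(z-z^2)\le1+z$ and $\exp(z)\le1+z+z^2$ hold on $[-1/2,1/2]$. They show that

$$
\exp\sum_{l\le i}(Z_l-Z_l^2-\mathbb E_lZ_l)\qquad\text{and}\qquad\exp\sum_{l\le i}\big(Z_l-\mathbb E_l(Z_l+Z_l^2)\big)
$$

are supermartingales starting at one. Markov's inequality gives both claims. ∎

### A.4 Proof of Corollary 4.5

Put

$$
v_m=\gamma^{m\theta/(1+\theta)}(m+1)^{-2/(1+\theta)},\qquad Z=\sum_{m\ge0}v_m,\qquad Z'=\sum_{m\ge0}v_m\log^{1/\theta}(e(m+1)).
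$$

If $\theta<1$, both sums are bounded uniformly in $\gamma$. If $\theta\ge1$, then $v_m\le e^{-m/(2H)}(m+1)^{-2/(1+\theta)}$. Comparison with integrals gives $Z(Z')^\theta\lesssim\log^3(eH)$ for $\theta=1$, and $Z(Z')^\theta\lesssim H^{\theta-1}\log(eH)$ for $\theta>1$. In all cases,

$$
H^4Z(Z')^\theta\lesssim\Gamma. \tag{A.1}
$$

Let $x_m=Nv_m/Z$. If $x_0<2M_0$, then (A.1) and $\phi_\pi\ge1$ make the right-hand side of (4.3) at least $2$ for large $C$. Any policy then suffices.

Otherwise, let $K$ be the last index with $x_K\ge2M_K$, and take $n_m=\lfloor x_m\rfloor$. These sizes total at most $N$. They satisfy (3.2), because $n_m\ge x_m/2$ and $1/8\le v_m/v_{m-1}\le1$.

Since $x_{K+1}<2M_{K+1}$ and $\kappa_\pi(K+1)\ge1$, the term $\gamma^K$ in (4.2) is at most a constant times the summand $m=K+1$ below. Thus (4.1) and Hölder's inequality, with exponents $1/(2\rho)$ and $1/(\theta\rho)$, give

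$$
J(\pi)-J(\widehat\pi)\lesssim\sum_{m\ge0}\gamma^m\Big[\frac{M_m\kappa_\pi(m)^2}{x_m}\Big]^\rho
\le(H^2\phi_\pi)^{2\rho}\Big\{\sum_{m\ge0}\gamma^m\Big[\frac{M_m}{(m+1)^2x_m}\Big]^{1/\theta}\Big\}^{\theta\rho}.
$$

We have $\gamma^m[(m+1)^2v_m]^{-1/\theta}=v_m$ and $M_m\le M_0\log(e(m+1))$. The right-hand side is therefore at most $[\phi_\pi^2M_0H^4Z(Z')^\theta/N]^\rho$. Applying (A.1) completes the proof. ∎

## Appendix B: Proof of Theorem 5.1

Write $t=t_{j^*}$, $\beta=\beta_{j^*}$ and $b=b_{j^*}$. Let $\epsilon\le1/4$ be small enough that $\zeta=\epsilon^{1/(\beta b)}\le1/2$. Fix two actions $a_0\ne a_1$.

**Step (i): An index function.** Fix a smooth $F_0:\mathcal S\to[0,1]$ that depends only on $s_1$ and vanishes for $s_1\le1/2$. Require $F_0^b$ to equal $1/2$, $3/4$ and $1$ on three disjoint slabs of positive volume. Call these the start, trap and goal regions, and let $\nu_{\rm s},\nu_{\rm t},\nu_{\rm g}$ be their uniform laws.

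Fix a smooth $\varphi:\mathbb R^t\to[0,1]$, supported in $(0,1)^t$ and equal to one on $[1/4,3/4]^t$. Place

$$
L=\lfloor1/(2\zeta)\rfloor^t\ge4^{-t}\epsilon^{-\theta}
$$

cubes of side $\zeta$, with disjoint interiors and corners $z_l$, in $[0,1/2]^t$. For $\omega\in\{0,1\}^L$, set

$$
F(s,a)=F_0(s)+\mathbf 1\{a=a_1\}\,\zeta^\beta\sum_l\omega_l\,\varphi\big((s_{1:t}-z_l)/\zeta\big),\qquad y=F^b.
$$

The bumps have disjoint supports, so their scaled sum has bounded $\beta$-Hölder norm. Cell $l$ is the set of states with $(s_{1:t}-z_l)/\zeta\in[1/4,3/4]^t$. On this cell, $y(s,a)=\epsilon\,\omega_l\mathbf 1\{a=a_1\}$. Let $\nu_{\rm c}$ be the uniform law on the union of the cells.

**Step (ii): The MDPs.** Fix a smooth partition of unity $\chi_0,\dots,\chi_3$ on $[0,1]$. Require $\chi_0=1$ on $[0,1/4]$, $\chi_0=0$ on $[1/2,1]$, and $\chi_1(1/2)=\chi_2(3/4)=\chi_3(1)=1$. Put $\tilde y=y+\frac\epsilon2\mathbf 1\{a=a_0\}$. Define the deterministic reward $r=(1-\gamma)\chi_3(y)$ and the kernel

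$$
P(\cdot\mid s,a)=\chi_0(y)\Big[\frac{1+\tilde y}2\nu_{\rm g}+\frac{1-\tilde y}2\nu_{\rm t}\Big]+\chi_1(y)\nu_{\rm c}+\chi_2(y)\nu_{\rm t}+\chi_3(y)\nu_{\rm g}.
$$

The start region leads to the cells, and the cells lead to the goal or the trap. These last two regions are absorbing and have values $1$ and $0$.

For $\|V\|_\infty\le1$ and a fixed action, $\mathcal BV=\Psi(y)$. Here $\Psi$ is smooth and is affine on $[0,1/4]$. Its derivatives are bounded independently of $V,\gamma,\epsilon$ and $\omega$.

We represent $\Psi(y)$ in $\mathcal G$ as follows. The layers before $j^*$ pass on the first $t$ coordinates.

- If $j^*<q$, layer $j^*$ computes $F$. Each later layer $j$ applies $u\mapsto u^{\min\{\beta_j,1\}}$, and the last layer then applies $\Psi$.
- If $j^*=q$, the last layer is $\Psi\circ F$. This equals $\Psi\circ F_0$ plus $\Psi'(0)$ times the scaled sum of bumps.

Every component has bounded Hölder norm of the required order. Hence Assumption 4.1 holds for large $B$.

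**Step (iii): Coverage.** Let $\mu$ be $\nu_{\rm s}$ with a uniform action, so that $\mu P=\nu_{\rm c}$. Let $\sigma$ have a uniform action and the state law

$$
u\,\nu_{\rm c}+\frac{1-u}3(\nu_{\rm s}+\nu_{\rm t}+\nu_{\rm g}),\qquad u=\frac{16|\mathcal A|}{\phi^2H^4}\le\frac1{16}.
$$

Starting from $\mu$, every policy has $\kappa_\pi(1)\le\sqrt{|\mathcal A|/u}$, and $\kappa_\pi(m)\le2\sqrt{|\mathcal A|}$ for $m\ne1$. All coefficients in the theorem are therefore at most

$$
2H^{-2}\sqrt{|\mathcal A|/u}+2\sqrt{|\mathcal A|}\le\phi.
$$

**Step (iv): Testing.** In cell $l$, the optimal action is $a_1$ if $\omega_l=1$ and $a_0$ otherwise. Any other action loses at least $\gamma\epsilon/4$. Let $W$ be the probability, given the data, that $\widehat\pi$ chooses a suboptimal action at time $1$. Then

$$
\|Q^*-Q^{\widehat\pi}\|_{1,\mu}\ge\gamma^2\epsilon W/4\ge\epsilon W/16.
$$

Changing one bit of $\omega$ affects a fraction $u/(|\mathcal A|L)$ of the observations. On these, it moves a Bernoulli parameter from $1/2$ to $(1+\epsilon)/2$. The Kullback–Leibler divergence between the two data laws is thus at most

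$$
\frac{Nu\epsilon^2}{|\mathcal A|L}=\frac{16N\epsilon^2}{\phi^2H^4L}. \tag{B.1}
$$

Take $\epsilon=c_0\min\{1,(\phi^2H^4/N)^\rho\}$ with $c_0$ small. Then (B.1) is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

Under the two values of the bit, the expected error probabilities in its cell therefore sum to at least $1/2$. Averaging over cells and over $\omega$, as in Assouad's argument, gives $\mathbb EW\ge1/4$ for some $\omega$. Since $W\le1$, we obtain $\mathbb P(W\ge1/8)\ge1/7$. This proves (a).

**Step (v): The number of actions.** For (b), choose intervals $I_a\subset[0,1]$ for $a\ne a_0$. Give them length $1/(2|\mathcal A|)$ and separate them by at least that length. Give each action $a\ne a_0$ its own vector of bits in $F$.

Pass the coordinate $z=s_{t+1}$ through the first $j^*$ layers. Replace $y$ by $\Omega_a(F,z)^b$ for $a\ne a_0$, where

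$$
\Omega_a(x,z)=\max\Big\{\big(x-\operatorname{dist}(z,I_a)\big)_+,\ \min\{x,\,2(x-\zeta^\beta)_+\}\Big\}.
$$

This function is $2$-Lipschitz with values in $[0,1]$. Layer $j^*+1$ can therefore apply it before taking its power, and Assumption 4.1 still holds. It equals $x$ when $x\ge2\zeta^\beta$, so the three slabs are unchanged.

Take $\epsilon=c_0(\phi^2|\mathcal A|H^4/N)^\rho$. For large $N$, we have $\zeta^\beta\le1/(2|\mathcal A|)$. For $x\le\zeta^\beta$, the value $\Omega_a(x,z)$ is then $x$ on $I_a$ and zero on the other intervals.

The new cells are the intersections of the old cells with the sets $\{z\in I_a\}$. They have equal volume, and there are at least $4^{-t}(|\mathcal A|-1)\epsilon^{-\theta}$ of them. Each carries one bit, with $a$ in the role of $a_1$. Steps (iii) and (iv) apply with this larger $L$, and (B.1) is again at most $1/2$. This proves (b). ∎
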